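# Band-Limited Avalanche Receivers with Vanishing Thermal Noise Match the Error Exponents of a Photon Counter Exactly up to the Nyquist Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal correlators derived by Merhav for avalanche photo-diode (APD) receivers suffer from the excess noise of the random gain even when the thermal noise vanishes. We determine when an unrestricted receiver can remove this loss entirely. We assume geometric gains, a positive and slowly varying photoelectron rate, and a front end of bandwidth $W$ with periodic boundary conditions. The observation time tends to infinity first, and the thermal noise tends to zero afterwards. We prove that the ideal photon counter's whole trade-off between the false-alarm (FA) and missed-detection (MD) exponents can be approached if and only if both hypothesized rates are at most $2W$ wherever they differ. Thus, overlapping pulses cost nothing up to one photoelectron per Nyquist interval. For constant rates in this range and in the limit of large mean gain, the equal-error exponent is at least twice that of the best correlator, and the factor tends to four as the dark current vanishes. Above $2W$, every detector loses a positive amount of exponent on part of the trade-off curve, however weak the thermal noise is. The same threshold holds for the minimax error exponents of time delay estimation.

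## 1 Introduction and Background

A direct-detection receiver, of the kind used in light detection and ranging (LIDAR), faces shot noise, thermal noise, and the excess noise of the APD gain. Merhav [1] found the best correlators for this model, for detection and for delay estimation. One of their losses survives when the thermal noise is removed. A correlator measures charge, and so it cannot tell two photoelectrons of gain one from a single photoelectron of gain two. An ideal photon counter, which sees the arrival times themselves [2], has no such difficulty, and no receiver can outperform it. How far the results of [1] can be improved therefore depends on whether the gap to the photon counter can be closed.

Informally, the received signal is

$$y(t)=\sum_{k=1}^K g_kh(t-t_k)+n(t),\qquad 0\le t<T, \tag{1}$$

where $\{t_k\}$ are Poisson arrival times, $\{g_k\}$ are random gains, $h$ is the response to one electron, and $n(t)$ is white Gaussian noise of spectral density $N_0/2$. The question is of interest when the electronics has a finite bandwidth $W$. At an arrival rate comparable to $W$, a fixed fraction of the pulses overlap substantially, and lowering $N_0$ does not reduce that fraction.

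Earlier studies of (1) either approximate the likelihood ratio or prescribe the structure of the receiver. Foschini, Gitlin and Salz [3] obtained approximations for low and high signal-to-noise ratio. Kadota [4] and Hero [5] neglected the overlaps between pulses, which is appropriate at low arrival rates. The work that followed [1] treats correlators under general signal-induced noise, and their combinations with energy detectors [6], [7]. Receivers that count threshold crossings are analyzed in [8] and [9], where the pulse width appears as a dead time.

Overlapping pulses are also the subject of super-resolution. Prony-type methods [10] recover about $WT$ pulses of arbitrary amplitudes from noiseless data, which corresponds to the rate $W$. Candès and Fernandez-Granda [11] recover well-separated pulses by convex programming. Moitra [12] showed that the critical separation for worst-case stable recovery is $1/W$, a condition that Poisson arrivals violate at every rate. Discrete amplitudes are known to help when the pulses lie on a grid [13]. We are not aware of an earlier result that attains the photon-counting exponents in (1) at a fixed ratio of rate to bandwidth, or that identifies the rate at which this becomes impossible.

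We show that this rate is exactly $2W$. Up to it, the following receiver suffices: on each time segment, find the smallest number of photoelectrons that can explain the received waveform, and treat it as the true count. The analysis compares a covering number with a small-ball probability. This is the information-dimension principle of Wu and Verdú [14], applied here to deterministic low-pass measurements and to large deviations. The gains are integers, so each photoelectron has only one continuous parameter.

The converse does not follow from counting dimensions, because a receiver need not locate the photoelectrons in order to count them. With a deterministic gain, an integrator counts them at any rate. We prove that above $2W$, a number of photoelectrons proportional to $T$ can be split in two while the others are displaced so as to hide the change. The probabilistic cost of the displacements is smaller than the change in the log-likelihood ratio. Both proofs use localized interpolation functions, constructed by the classical device of multiplying a Lagrange product by a rapidly decaying band-limited window (cf. [15]).

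Our results are limits as $N_0\to0$. The receiver performs an exhaustive search, and the noise levels that the proof requires are not practical. For delay estimation, our criterion is the probability of a large error, and not the mean square error used in [1].

Section 2 specifies the model. Section 3 treats detection, first up to the Nyquist rate and then above it. Section 4 treats delay estimation.

## 2 The Signal Model

In (1), the times $\{t_k\}$ form a Poisson process of rate $\lambda(t/T)$. The *profile* $\lambda(x)$, $0\le x\le1$, is continuous except for finitely many jumps. It includes the dark current and is bounded away from zero. Pointwise statements about profiles refer to continuity points. As in [1], the gains are i.i.d. with

$$p_g=\Pr\{g_k=g\}=(e^\zeta-1)e^{-\zeta g},\qquad g=1,2,\ldots,\quad 0<\zeta<\infty .$$

The arrivals, the gains and the noise are independent, and $N_0>0$.

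To avoid edge effects, we regard $[0,T)$ as a circle, on which $|t-s|$ denotes distance, and take

$$h(t)=\frac1T\sum_{j}H(j/T)e^{2\pi ijt/T}.$$

The frequency response $H$ is bounded and Hermitian, vanishes outside $[-W,W]$, and is continuous and non-zero on $(-W,W)$. The ideal low-pass filter is an example.

A *configuration* $X$ is a finite list of pairs $(t_k,g_k)$ with positive integer gains. We write $K_X(J)$ for the number of its photoelectrons in an interval $J$, and

$$X[f]=\sum_kg_kf(t_k),\qquad (h*X)(t)=\sum_kg_kh(t-t_k).$$

A function has *bandwidth* $b$ if it is a real trigonometric polynomial of period $T$ with frequencies in $[-b,b]$. Let $\|\cdot\|$ be the $L^2$ norm on the circle. Parseval's identity gives, for $f$ of bandwidth $b<W$,

$$|X[f]-X'[f]|\le\frac{\|f\|\cdot\|h*X-h*X'\|}{\min_{[-b,b]}|H|}. \tag{2}$$

It also gives

$$\|h*X-h*X'\|\le\sup|H|\cdot\sup_f\frac{|X[f]-X'[f]|}{\|f\|}, \tag{3}$$

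where $f$ ranges over the non-zero functions of bandwidth $W$.

In all proofs, the unit of time is chosen so that $2W=1$, and $T$ is sufficiently large. The letter $C$ denotes constants that do not depend on $T$ and may change from line to line.

## 3 Signal Detection

Under hypothesis $\mathcal H_i$, $i=0,1$, the profile is $\lambda_i$. The two profiles are distinct. In [1], $\lambda_0$ is the constant dark current.

We first recall what a photon counter achieves. Fix $0<\alpha<1$ and define

$$w=\ln\frac{\lambda_1}{\lambda_0},\qquad \rho=\lambda_0^{1-\alpha}\lambda_1^\alpha,\qquad \theta=\int_0^1\rho w\,dx,$$

$$E_i(\alpha)=\int_0^1\Big[\rho\ln\frac{\rho}{\lambda_i}-\rho+\lambda_i\Big]dx,\qquad i=0,1.$$

Equivalently,

$$E_0(\alpha)=\alpha\theta-\int_0^1(\rho-\lambda_0)dx,\qquad E_1(\alpha)=-(1-\alpha)\theta-\int_0^1(\rho-\lambda_1)dx. \tag{4}$$

The photon counter compares $S=\sum_kw(t_k/T)$ with $\theta T$. By the Chernoff bound, it achieves the FA exponent $E_0(\alpha)$ and the MD exponent $E_1(\alpha)$.

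For an arbitrary detector, let $\chi(X)$ be the conditional probability of deciding $\mathcal H_1$ given $X$. Let $Q$ be the law of $X$ under the profile $\rho$. The likelihood ratio formula for Poisson processes yields

$$
\begin{aligned}
\mathcal R&:=e^{TE_0(\alpha)}P_{\rm FA}+e^{TE_1(\alpha)}P_{\rm MD}\\
&=\mathbf E_Q\Big\{\chi(X)e^{-\alpha(S-\theta T)}+[1-\chi(X)]e^{(1-\alpha)(S-\theta T)}\Big\}.
\end{aligned}\tag{5}
$$

Under $Q$, the mean of $S$ is $\theta T$ and its variance is $O(T)$. Hence

$$\mathcal R\ge e^{-o(T)}, \tag{6}$$

and no detector improves on both exponents.

A pair $(E_{\rm FA},E_{\rm MD})$ is *achievable* at a given $N_0$ if some detectors based on $y$ satisfy $P_{\rm FA}\le e^{-TE_{\rm FA}+o(T)}$ and $P_{\rm MD}\le e^{-TE_{\rm MD}+o(T)}$. A pair is *approachable* if it is a limit of pairs that are each achievable at some $N_0>0$.

**Theorem 1.** *Consider the model of Section 2.*

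*(a) Suppose that*

$$\max\{\lambda_0(x),\lambda_1(x)\}\le2W\quad\text{whenever }\lambda_0(x)\ne\lambda_1(x). \tag{7}$$

*Then $(E_0(\alpha),E_1(\alpha))$ is approachable for every $\alpha\in(0,1)$.*

*(b) Fix $\alpha\in(0,1)$, and suppose that $\rho(x)>2W$ and $\lambda_0(x)\neq\lambda_1(x)$ at some $x$. Then there is $c>0$, independent of $N_0$ and $H$, such that for every $N_0>0$ and all sufficiently large $T$, every detector satisfies*

$$e^{TE_0(\alpha)}P_{\rm FA}+e^{TE_1(\alpha)}P_{\rm MD}\ge e^{cT}.$$

In case (b), every achievable pair has $E_{\rm FA}\le E_0(\alpha)-c$ or $E_{\rm MD}\le E_1(\alpha)-c$. If (7) fails, then (b) applies for $\alpha$ near $0$ or near $1$. Therefore, **the whole photon-counting trade-off is approachable if and only if (7) holds.**

*Example 1.* Let the profiles be constants, $\lambda_0<\lambda_1\le2W$. The output of a correlator is $\sum_kg_k\tilde w(t_k)$ plus Gaussian noise, where $\tilde w$ is its waveform filtered by the pulse. Both Chernoff bounds used in [1] can only improve if we drop the noise and, by Jensen's inequality, replace $\tilde w$ by its time average. The best statistic in that sense is thus the total charge, $\sum_kg_k$.

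As $\zeta\to0$, the cumulant generating function of $\zeta\sum_kg_k$, per unit time, tends to $\lambda_is/(1-s)$. Its Legendre transform is $(\sqrt z-\sqrt{\lambda_i})^2$, so the correlator's trade-off becomes

$$\sqrt{E_{\rm FA}}+\sqrt{E_{\rm MD}}=\sqrt{\lambda_1}-\sqrt{\lambda_0}.$$

Its equal-error exponent is $\frac14(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2$. Theorem 1(a) gives instead

$$\max_\alpha\big[(1-\alpha)\lambda_0+\alpha\lambda_1-\lambda_0^{1-\alpha}\lambda_1^\alpha\big]\ge\tfrac12(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2 .$$

As $\lambda_0\to0$, the left side tends to $\lambda_1$, an improvement by a factor of four. In the same limit, the correlator's FA exponent stays below $\lambda_1$, whereas $\sup_\alpha E_0(\alpha)=\lambda_1\ln(\lambda_1/\lambda_0)-\lambda_1+\lambda_0$ grows without bound. For $\lambda_0=1$ and $\lambda_1=10$, the equal-error exponent rises from $1.17$ to $2.42$. $\square$

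### 3.1 An Interpolation Lemma

We use the following standard consequence of Ingham's theorem [16]. For $0<b<b'$, there is an even function with values in $[0,1]$, equal to one on $[-b,b]$ and zero outside $[-b',b']$, whose inverse Fourier transform is $O(e^{-|t|^{4/5}})$ together with its derivative. We call the $T$-periodization of this transform a *cutoff kernel*. A cutoff kernel and its derivative are bounded by $Ce^{-5|t|^{3/4}}$ on the circle.

**Lemma 1.** *Let $a,\epsilon\in(0,1]$. Let $\tau_1,\ldots,\tau_m$, with $m$ odd, be nodes on the circle at mutual distances at least $a$. There are functions $\phi_1,\ldots,\phi_m$ of bandwidth $\frac{m-1}{2T}+\epsilon$ with the following properties.*

*(i) $\phi_k(\tau_j)=1\{j=k\}$.*

*(ii) $f=\sum_kf(\tau_k)\phi_k$ for every $f$ of bandwidth $\frac{m-1}{2T}-\epsilon$.*

*(iii) Fix $k$. Suppose that for some $\beta\ge0$ and $M\ge1$, the number of nodes in every arc $I$ with endpoint $\tau_k$ and length $|I|\le T/2$ differs from $\beta|I|$ by at most $\sqrt M+|I|^{2/3}$. Then*

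$$|\phi_k(t)|+|\phi_k'(t)|\le C\exp\{M-4|t-\tau_k|^{3/4}\},$$

*where $C$ depends only on $a$ and $\epsilon$.*

*Proof.* Let $\psi$ be a cutoff kernel of bandwidth $\epsilon$, normalized so that $\psi(0)=1$. Put

$$\Lambda_k(t)=\prod_{j\ne k}\frac{\sin[\pi(t-\tau_j)/T]}{\sin[\pi(\tau_k-\tau_j)/T]},\qquad \phi_k(t)=\Lambda_k(t)\psi(t-\tau_k).$$

The $\Lambda_k$ form the Lagrange basis for bandwidth $\frac{m-1}{2T}$, which gives (i). For (ii), expand $s\mapsto f(s)\psi(t-s)$ in this basis and set $s=t$.

For (iii), take $\tau_k=0$ and write $d=|t|$. Define

$$\ell(s)=\ln\sin\big(\pi\max\{|s|,a\}/T\big),\qquad F(s)=\ell(s-t)-\ell(s).$$

The separation of the nodes and $F(0)\ge0$ imply $\ln|\Lambda_k(t)|\le\sum_jF(\tau_j)$. On $[-T/2,T/2]$, let $Z(s)$ be the signed number of nodes between $0$ and $s$, minus $\beta s$. Then $|Z(s)|\le\sqrt M+|s|^{2/3}$. Since $F$ has integral zero, integration by parts gives

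$$\sum_jF(\tau_j)=F(T/2)\,[Z(T/2)-Z(-T/2)]-\int F'(s)Z(s)ds .$$

We have $|\ell'(s)|\le1/\max\{|s|,a\}$, and $|\ell''(s)|\le3/s^2$ for $|s|>a$. Three estimates follow:

- The integral of $|F'|$ over $|s|\le2d+2$ is at most $C\ln(2+d)$.
- For $|s|>2d+2$, we have $|F'(s)|\le12d/s^2$.
- $|F(T/2)|\le C(d/T)\ln(2+d)$, as is seen by treating $d\le T/4$ and $d>T/4$ separately.

Therefore,

$$\ln|\Lambda_k(t)|\le C(\sqrt M+d^{2/3})\ln(2+d)\le M+d^{3/4}+C ,$$

which proves the bound on $\phi_k$. Finally, $\phi_k$ has bandwidth $1/(2a)+1$. Thus $\phi_k'$ is the convolution of $\phi_k$ with the derivative of a cutoff kernel for $b=1/(2a)+1$. The bound on $\phi_k'$ follows from the subadditivity of $|t|^{3/4}$. $\square$

### 3.2 The Case of Rates up to the Nyquist Rate

The receiver has two parameters, $R>0$ and $0<\delta<1$. Let $y_W$ be the projection of $y$ onto the frequencies in $[-W,W]$. Call a configuration $X'$ *admissible* if its total gain is at most $RT$ and

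$$\|y_W-h*X'\|\le\delta\sqrt T .$$

For an interval $J$, define

$$\hat K(J)=\min\{K_{X'}(J):X'\text{ is admissible}\},$$

with $\hat K(J)=0$ if no configuration is admissible.

We compare $\hat K$ with a clipped version of the true count. For an integer $L\ge2$, cut the circle into $\lfloor T/L\rfloor$ equal *blocks*. Their length lies in $[L,L+1]$. A block is *inner* if it lies in $J$ at distance at least $\sqrt T$ from the endpoints of $J$. Set

$$\bar K(J)=\sum_{\text{inner blocks }I}\min\{K_X(I),L-1\}.$$

**Lemma 2.** *Fix $0<\lambda_-\le\lambda_+$, $A>0$, $\eta>0$ and $L$. There are $R$, $\delta$ and $N_*>0$ such that for $N_0\le N_*$, large $T$, every interval $J$, and every profile with values in $[\lambda_-,\lambda_+]$,*

$$\Pr\big\{\bar K(J)-(2\eta+1/L)T\le\hat K(J)\le K_X(J)\big\}\ge1-e^{-AT}.$$

*Proof.* Call an event negligible if its probability is at most $e^{-(A+1)T}$. We will exclude four such events. First, since the gain has an exponential moment, we can fix $R$ so that a total gain above $RT$ is negligible.

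*Isolated photoelectrons.* Cut each block into a fixed even number of equal cells, of length between $a$ and $2a$, where $a<1/6$. A photoelectron is *isolated* if there is no other one in its cell or in the two adjacent cells.

The pairs of adjacent cells form two families of disjoint pairs. For either family, let $Y$ count the photoelectrons in those pairs that hold at least two. A pair does so with probability $O(a^2)$, and the Poisson law gives $\mathbf Ee^{zY}\le e^{C_zaT}$ for every $z>0$, where $C_z$ depends only on $z$ and $\lambda_+$. Every non-isolated photoelectron is counted in one of the two families. Choosing $z$ large and then $a$ small makes it negligible that more than $\eta T$ photoelectrons are non-isolated.

*Test functions.* Cut each cell into a fixed number of equal sub-cells. Their length $b$ will be chosen below. In each inner block, select the first $L-1$ isolated photoelectrons, or all of them if there are fewer. Place a node at the center of the sub-cell of each selected photoelectron.

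By a fixed rule, add dummy nodes until every block of the circle has $L-1$ nodes, and add one more if the total is even. A separation of $a$ can be maintained, because the existing nodes exclude a length of at most $6aL<L$ from a block. Apply Lemma 1 with $\epsilon=1/(4L)$ and $M=4L^2$. The resulting $\phi_k$ have bandwidth $\frac12-\frac1{4L}$.

In each block with selected photoelectrons, let $k^*$ be a selected one with the largest $|\int\phi_k|$, and call the other selected ones *free*. The number $m_*$ of free photoelectrons is at most $T$. Outside the negligible event above,

$$m_*\ge\bar K(J)-\eta T-T/L. \tag{8}$$

For a free $k$, choose $c_k\in[-1,1]$ so that $\phi_k-c_k\phi_{k^*}$ has integral zero. Let $f_k$ be its primitive that vanishes at the point opposite to $\tau_k$. Then $f_k$ has bandwidth $\frac12-\frac1{4L}$, and $f_k'(\tau_j)=1\{j=k\}$ for all free $j$. Integrating from the opposite point, along the side of the circle that contains $t$, we obtain

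$$|f_k(t)|+|f_k'(t)|+|f_k''(t)|\le Ce^{-|t-\tau_k|^{3/4}}. \tag{9}$$

In particular, the sum of the left side over $k$ is bounded by a constant that depends only on $a$ and $L$. For any configuration $X'$, let $U(X')\in\mathbb R^{m_*}$ be the vector with entries $X'[f_k]$.

*A small-ball bound.* Condition on all the gains, on the sub-cell of every photoelectron, and on the exact times of those that are not free. This fixes the $f_k$. The free times $t_j$ are independent, with densities at most $\lambda_+/(b\lambda_-)$ on their sub-cells. Moreover,

$$\frac{\partial X[f_k]}{\partial t_j}=g_jf_k'(t_j),\qquad \sum_k\big|f_k'(t_j)-1\{j=k\}\big|\le Cb .$$

Fix $b$ so small that $Cb\le\frac12$. Since $g_j\ge1$, changing the free times by a vector $u$, within their sub-cells, changes $U(X)$ by at least $\frac12\|u\|_1$ in the $\ell_1$ norm. An $\ell_1$ ball of radius $C\delta T$ in $\mathbb R^{m_*}$ has volume

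$$(2C\delta T)^{m_*}/m_*!\le\delta^{m_*}e^{2CT}.$$

Hence, for every fixed $X''$ and every constant $C_1$, the conditional probability satisfies

$$\Pr\{\|U(X)-U(X'')\|_1\le C_1\delta T\}\le e^{CT}\delta^{m_*}, \tag{10}$$

where $C$ does not depend on $\delta$.

*A covering bound.* Put $\kappa=\lfloor m_*-\eta T\rfloor$. Suppose that $X$ is admissible and that some admissible $X'$ has $K_{X'}(J)\le\kappa$. This is impossible unless $\kappa\ge0$. By (9), every sum $\sum_k\pm f_k$ has norm at most $C\sqrt T$, so (2) gives

$$\|U(X)-U(X')\|_1\le C\delta T.$$

Form $X''$ from $X'$ by deleting the photoelectrons outside $J$ and rounding the remaining times down to multiples of $\delta$. By (9), the deletion changes $U$ by $o(1)$ in $\ell_1$, because the free nodes lie in inner blocks. The rounding changes it by at most $CR\delta T$. So the event in (10) occurs for this $X''$, with $C_1$ independent of $\delta$.

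There are at most $2^{RT}$ sequences of positive integers with sum at most $RT$. The number of possible $X''$ is therefore at most

$$2^{RT}\binom{\lceil T/\delta\rceil+\kappa}{\kappa}\le2^{RT}e^{3T}\delta^{-\kappa},$$

where we used $x^\kappa/\kappa!\le\delta^{-\kappa}e^{\delta x}$. By the union bound, our supposition has probability at most $e^{CT}\delta^{m_*-\kappa}\le e^{CT}\delta^{\eta T}$. Fix $\delta$ so that this is negligible.

Finally, the projected noise has at most $T+1$ Gaussian coordinates, each of variance $N_0/2$. For small $N_*$, it is negligible that its norm exceeds $\delta\sqrt T$. Outside the four negligible events, $X$ is admissible and $m_*-\eta T<\hat K(J)\le K_X(J)$. Together with (8), this proves the lemma. $\square$

The Nyquist condition enters in the next lemma, which shows that the clipping does not affect Chernoff bounds. Partition $[0,1)$ into intervals $J_1,\ldots,J_p$. For a step function $s$ with the value $s_i$ on $J_i$, let

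$$\hat S(s)=\sum_{i=1}^ps_i\hat K(TJ_i).$$

**Lemma 3.** *Fix the partition and positive numbers $\lambda_-\le\lambda_+$, $s_{\max}$, $A$, $\epsilon$. There are $R,\delta,N_*$ such that the following holds for $N_0\le N_*$ and large $T$. If $\lambda_-\le\lambda\le\lambda_+$, $|s|\le s_{\max}$, and $s$ vanishes wherever $\lambda>2W$, then for every real $z$,*

$$\Pr\{\hat S(s)\ge zT\}\le pe^{-AT}+\exp\Big\{-T\Big[z-\int_0^1\lambda(e^{s}-1)dx-\epsilon\Big]\Big\}.$$

*Proof.* By Lemma 2, except with probability $pe^{-AT}$,

$$\hat S(s)\le\sum_{s_i>0}s_iK_X(TJ_i)+\sum_{s_i<0}s_i\bar K(TJ_i)+ps_{\max}(2\eta+1/L)T .$$

The counts on the right are independent. Each block count $K$ that is clipped in this expression is Poisson with mean $\mu\le L+1$. Consequently,

$$\frac{\Pr\{K\ge L-1\}}{\Pr\{K=L-1\}}=\sum_{j\ge0}\frac{\mu^j(L-1)!}{(L-1+j)!}\le\frac{e^{L+1}(L-1)!}{(L+1)^{L-1}}\le e^3L .$$

It follows that $\mathbf Ee^{s_i\min\{K,L-1\}}\le e^3L\cdot\mathbf Ee^{s_iK}$. The inner blocks cover all of $TJ_i$ except for a length $O(\sqrt T)$. The Chernoff bound now gives the assertion with $\epsilon$ replaced by

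$$\frac{\ln(e^3L)}L+ps_{\max}(2\eta+1/L)+o(1),$$

which is less than $\epsilon$ for large $L$ and small $\eta$. $\square$

*Proof of Theorem 1(a).* Take a fine partition whose endpoints include the jumps of both profiles. Let $\bar w$ be zero on every interval in which either profile exceeds $2W$ somewhere. On each of the other intervals, let $\bar w$ be the value of $w$ at the midpoint. By (7), $\bar w\to w$ uniformly as the partition is refined.

Decide $\mathcal H_1$ if $\hat S(\bar w)\ge\theta T$. Under $\mathcal H_0$, apply Lemma 3 with $s=\alpha\bar w$ and $z=\alpha\theta$. Under $\mathcal H_1$, apply it with $s=-(1-\alpha)\bar w$ and $z=-(1-\alpha)\theta$. By (4), the resulting exponents are arbitrarily close to $E_0(\alpha)$ and $E_1(\alpha)$ when the partition is fine, $A$ is large, and $\epsilon$ is small. $\square$

### 3.3 The Case of Rates above the Nyquist Rate

We now prove Theorem 1(b). Interchanging the hypotheses if necessary, choose a closed interval $J_0\subset(0,1)$ of positive length on which $w$ is continuous, $w\ge w_0>0$, and $\rho\ge\rho_0>1$. All probabilities are under $Q$. The parameters below are unrelated to those of Subsection 3.2.

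**Step 1: Slots.** Cut the circle into $\lceil T/a_0\rceil$ equal cells, of length $a=a_0-o(1)$. Let $J$ be the union of the cells contained in $TJ_0$. Represent $X$ as the superposition of two independent parts. The first is the restriction to $J$ of a Poisson configuration $\Pi$ of constant rate $\rho_0$ on the whole circle. The second carries the remaining rate. Outside $J$, the configuration $\Pi$ serves only as auxiliary randomness.

The first fraction $1-\eta$ of each cell is its *slot*. A cell is *occupied* if its slot contains exactly one point of $\Pi$ and the gain of that point is at most $G$. Cells are occupied independently with probability $\beta a$, where

$$\beta=\rho_0(1-\eta)e^{-\rho_0(1-\eta)a}\Pr\{g\le G\}.$$

Since $\rho_0>1$, we can fix $\eta$, $a_0\le\frac12$, $G$ and $\epsilon\in(0,1]$ so that $\beta\ge1+3\epsilon$. Let $m$ be the number of occupied cells.

**Step 2: Nodes and displacements.** The occupied cells have arbitrarily long irregular stretches, near which interpolation is ill-conditioned. We will allow only correspondingly small displacements there.

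Let $\Xi_i$ be the maximum of

$$\Big[\big|\#\{\text{occupied cells in }I\}-\beta|I|\big|-|I|^{2/3}\Big]_+$$

over all runs $I$ of consecutive cells that begin or end with cell $i$. By Hoeffding's inequality, for $z\ge0$,

$$Q\{\Xi_i>z\}\le4\sum_{j\ge1}e^{-2[z+(ja)^{2/3}]^2/j}\le4\sum_{j\ge1}e^{-a\sqrt z-a^{4/3}j^{1/3}}\le Ce^{-a\sqrt z}.$$

Let $d_{ij}$ be the distance between the centers of cells $i$ and $j$, and define

$$M_i=\max_j\big\{(\Xi_j+5)^2-d_{ij}^{3/4}\big\}.$$

Then $|M_i-M_j|\le d_{ij}^{3/4}$. By a union bound over $j$, there is a constant $M_*$ with $Q\{M_i>M_*\}\le\frac1{16}$ for all $i$ and $T$. The numbers $M_i$ depend only on which cells are occupied.

Let $r>0$ be a small constant. For an occupied cell $k$ in $J$, divide the slot into equal pieces whose half-length $r_k$ satisfies

$$\tfrac12re^{-M_k}\le r_k\le re^{-M_k}.$$

Let $\tau_k$ be the center of the piece that contains the point of $\Pi$, and let $g_k$ be the gain of that point. Its time is $\tau_k+r_ku_k$, with an *offset* $u_k\in[-1,1]$. Call these nodes *movable*. For an occupied cell outside $J$, let $\tau_k$ be the center of its slot.

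Suppose that

$$m\text{ is odd}\quad\text{and}\quad m-1\ge(1+2\epsilon)T. \tag{11}$$

The nodes are separated by at least $\eta a_0/2$. Lemma 1 therefore applies, and its part (ii) holds for all functions of bandwidth $\frac12$.

The hypothesis of part (iii) holds at $\tau_k$ with $M=M_k$. Indeed, replacing an arc by the run of cells that it meets changes the number of nodes by at most 2, the term $\beta|I|$ by at most 2, and the term $|I|^{2/3}$ by at most 1. Since $M_k\le M_j+d_{jk}^{3/4}$, we obtain, for $t$ in cell $j$,

$$|\phi_k(t)|+|\phi_k'(t)|\le Ce^{2M_j-M_k}\omega_{jk},\qquad \omega_{jk}:=\exp\{-2d_{jk}^{3/4}\}, \tag{12}$$

where $C$ does not depend on $r$. For movable $j$ and $k$, define

$$B_{kj}=\frac{g_jr_j^2}{g_kr_k}\sup_{\text{cell }j}|\phi_k'| .$$

By (12), $B_{kj}\le Cr\omega_{jk}$. Fix $r$ so that all row sums and column sums of $B$ are at most $\frac14$.

**Step 3: Switches.** In each cell, let the *window* be the interval of length $\delta<\eta a_0/2$ that follows the slot. The constant $\delta$ will be chosen last, and no constant denoted by $C$ depends on it.

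A window is *single* if its $\Pi$-content is one photoelectron of gain 2. It is *double* if its $\Pi$-content is two photoelectrons of gain 1. The respective probabilities are

$$\rho_0\delta p_2e^{-\rho_0\delta}\qquad\text{and}\qquad q=\tfrac12(\rho_0\delta p_1)^2e^{-\rho_0\delta}.$$

For small $\delta$, the second is the smaller. Mark every double window, and mark each single window independently with probability equal to the ratio of the second probability to the first. A window is then marked with probability $2q$, and a marked window is double with probability $\frac12$.

Let $\nu=\lfloor q|J_0|T/(2a_0)\rfloor$. The *switches* are the first $\nu$ marked windows among the cells $i$ of $J$ with $M_i\le M_*$, or all such windows if there are fewer.

Let $\mathcal G$ record everything, including the marks, except for the offsets $u=(u_k)$ and the contents $\xi$ of the switches. Given $\mathcal G$, the vector $u$ is uniform on a cube and independent of $\xi$. The indicators $b_i$ that the switches are double are independent fair bits.

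Let $\mathcal A$ be the event, determined by $\mathcal G$, that (11) holds, there are $\nu$ switches, and

$$|\mathbf E_Q\{S\mid\mathcal G\}-\theta T|\le T^{2/3}.$$

The probability that $m$ is odd tends to $\frac12$. By Markov's inequality, with probability at least $\frac78$, at least half of the cells in $J$ have $M_i\le M_*$. In that case there are $\nu$ switches with probability tending to one, since the marks are independent of the slots. The remaining requirements hold with probability tending to one by Chebyshev's inequality. Thus $Q(\mathcal A)\ge\frac14$.

**Step 4: Hiding a change in the switches.**

**Lemma 4.** *For sufficiently small $\delta$, on $\mathcal A$, any two contents $\xi,\xi'$ and any detector satisfy*

$$\mathbf E_Q\{\chi\mid\mathcal G,\xi\}+\mathbf E_Q\{1-\chi\mid\mathcal G,\xi'\}\ge c_0e^{-C\delta\nu}.$$

*Here $c_0>0$ does not depend on $T$, and $C$ does not depend on $\delta$, $N_0$ or $H$.*

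*Proof.* Let $X$ and $X'$ be the configurations given by $(u,\xi)$ and $(u',\xi')$. Every switch has total gain 2 in both. Hence there is a function $\sigma$, supported on the switches and depending only on $\xi$ and $\xi'$, such that $|\sigma|\le2$ and

$$X[f]-X'[f]=\sum_{j\text{ movable}}g_j\int_{\tau_j+r_ju_j'}^{\tau_j+r_ju_j}f'(t)dt+\int\sigma(t)f'(t)dt .$$

Let $\mu_k$ denote the right side with $\phi_k$ in place of $f'$. By Lemma 1(ii), for every $f$ of bandwidth $\frac12$,

$$X[f]-X'[f]=\sum_kf'(\tau_k)\mu_k . \tag{13}$$

We choose $u'$ as a function of $u$ so that $\mu_k=0$ at every movable node. For movable $k$, put

$$\Theta_k(u)=\frac1{g_kr_k}\sum_{j\text{ movable}}g_j\int_{\tau_j}^{\tau_j+r_ju_j}\phi_k(t)dt,\qquad z_k=\frac1{g_kr_k}\int\sigma\phi_k\,dt .$$

The equations to be solved are

$$\Theta(u')=\Theta(u)+z. \tag{14}$$

The switches lie in cells with $M_j\le M_*$, so (12) gives $|z_k|\le C\delta\sum_{\text{switches }j}\omega_{jk}$. Let $v=\sum_{i\ge0}B^i|z|$, with absolute values taken entrywise. Then

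$$v=|z|+Bv,\qquad\|v\|_1\le C\delta\nu,\qquad\|v\|_\infty\le C\delta\le\tfrac12 , \tag{15}$$

where the last inequality holds for small $\delta$.

The derivative $\partial_j\Theta_k$ depends only on $u_j$, and it equals $1\{j=k\}$ at $u_j=0$. Also, $|\partial_j^2\Theta_k|\le B_{kj}$. Therefore $|\partial_j\Theta_k-1\{j=k\}|\le B_{kj}$ throughout the cube. It follows that $\Theta$ is injective there, and that the inverse of its Jacobian matrix $\Theta'$ has entries of size at most $\frac43$. In particular,

$$|\partial_j\ln\det\Theta'|\le\tfrac43\sum_kB_{kj}\le\tfrac13. \tag{16}$$

Let $u$ belong to the box $\mathcal B=\prod_k[-1+v_k,1-v_k]$. By (15), the map

$$u'\mapsto u'-\Theta(u')+\Theta(u)+z$$

sends $\{u':|u'-u|\le v\}$ into itself, and it is a contraction in the maximum norm. Its fixed point $u'(u)$ solves (14) and lies in the cube. The map $u\mapsto u'(u)$ is smooth and injective. By (16), its Jacobian determinant satisfies

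$$\frac{\det\Theta'(u)}{\det\Theta'(u'(u))}\ge e^{-\|v\|_1/3}.$$

It remains to bound the terms of (13) at nodes $k$ outside $J$. For such $k$ and movable $j$, we have $\phi_k(\tau_j)=0$. The contribution of $j$ to $|\mu_k|$ is thus at most $2Gr_j^2\sup_{\text{cell }j}|\phi_k'|\le C\omega_{jk}$. By (12), a switch in cell $j$ also contributes at most $C\omega_{jk}$. The sum of $\omega_{jk}$ over cells $j$ inside $J$ and $k$ outside $J$ is bounded independently of $T$, because $J$ is an interval. So $\sum_k|\mu_k|\le C$.

For $f$ of bandwidth $\frac12$, the Cauchy–Schwarz inequality on its Fourier coefficients gives $\sup|f'|\le C\|f\|$. From (13) and (3),

$$\|h*X-h*X'\|\le C\sup|H|.$$

The two noiseless waveforms thus differ by a bounded energy. The total variation distance between the corresponding laws of $y$ is at most $1-c_0$, for some $c_0>0$ that depends on $N_0$ and $H$ but not on $T$. Hence

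$$\chi(X)+1-\chi(X')\ge c_0\qquad\text{for all }u\in\mathcal B .$$

Integrate over $\mathcal B$ with respect to the uniform law on the cube, and change variables in the term $1-\chi(X')$. The left side of the lemma is then at least

$$c_0e^{-\|v\|_1/3}\prod_k(1-v_k)\ge c_0e^{-3\|v\|_1}\ge c_0e^{-C\delta\nu}.\qquad\square$$

**Step 5: The loss in the exponents.** Let $w_i$ be the value of $w(t/T)$ at the left end of switch $i$. Given $\mathcal G$, only $O(T)$ photoelectrons are undetermined, and each is confined to a cell of $J$. Since $w$ is uniformly continuous on $J_0$, we have on $\mathcal A$

$$S-\theta T=\sum_{i=1}^\nu w_i\big(b_i-\tfrac12\big)+o(T), \tag{17}$$

uniformly in $\mathcal G$, $u$ and $\xi$. For $0<\gamma<\frac12$, define

$$\mathcal S_\pm=\Big\{\xi:\ \pm\sum_iw_i\big(b_i-\tfrac12\big)\ge\tfrac12\gamma w_0\nu\Big\}.$$

If the bits had mean $\frac12\pm\gamma$, the probability of $\mathcal S_\pm$ would tend to one. The divergence of such a bit from a fair bit is at most $4\gamma^2$. A change of measure therefore gives

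$$Q(\mathcal S_\pm\mid\mathcal G)\ge e^{-4\gamma^2\nu-o(T)}.$$

In (5), restrict the first term to $\mathcal A\cap\{\xi\in\mathcal S_-\}$ and the second to $\mathcal A\cap\{\xi\in\mathcal S_+\}$. Bound the exponential factors by (17), and average Lemma 4 over $\xi\in\mathcal S_-$ and $\xi'\in\mathcal S_+$. The result is

$$\mathcal R\ge\exp\Big\{\nu\Big[\tfrac12\min\{\alpha,1-\alpha\}w_0\gamma-4\gamma^2-C\delta\Big]-o(T)\Big\}.$$

Choose $\gamma$, and then $\delta$, so small that the expression in square brackets is positive. The ratio $\nu/T$ tends to a positive constant. The quantities $N_0$ and $H$ enter only through $c_0$, which is absorbed in the $o(T)$ term. This proves Theorem 1(b). $\square$

*Remark.* The gain law enters Subsection 3.2 only through its integer values and an exponential moment. Subsection 3.3 uses, in addition, only $p_1,p_2>0$. Theorem 1 therefore holds for every gain law on the positive integers with these properties. Above $2W$, it establishes a loss but does not determine its size.

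## 4 Time Delay Estimation

Let $\lambda$ be a continuous, positive function of period one. The profile is now $\lambda_\vartheta(x)=\lambda(x-\vartheta)$, which corresponds to a delay of $\vartheta T$. The parameter ranges over $[0,\vartheta_{\max}]$, and distinct values are assumed to give distinct profiles. For $0<\Delta\le\vartheta_{\max}/2$, define

$$E(\Delta,N_0)=\sup\ \liminf_{T\to\infty}\Big[-\frac1T\ln\sup_\vartheta\Pr\nolimits_\vartheta\{|\hat\vartheta-\vartheta|\ge\Delta\}\Big],$$

where the first supremum is over all families of estimators based on $y$. Since the profiles have equal integrals, the Chernoff information between two of them, a shift $s$ apart, is

$$\Gamma(s)=\max_{0\le\alpha\le1}\int_0^1\big[\lambda(x)-\lambda^{1-\alpha}(x)\lambda^\alpha(x-s)\big]dx .$$

It is continuous on $[0,\vartheta_{\max}]$ and vanishes only at $s=0$. Put

$$E_{\rm pc}(\Delta)=\min_{2\Delta\le s\le\vartheta_{\max}}\Gamma(s).$$

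This is the optimal exponent of the photon counter, as the proof below shows when true counts replace $\hat K$.

**Theorem 2.** *Under these assumptions and those of Section 2:*

*(a) If $\max\lambda\le2W$, then $\lim_{N_0\to0}E(\Delta,N_0)=E_{\rm pc}(\Delta)$ for every $\Delta\in(0,\vartheta_{\max}/2]$.*

*(b) If $\max\lambda>2W$, then $\sup_{N_0>0}E(\Delta,N_0)<E_{\rm pc}(\Delta)$ for every sufficiently small $\Delta>0$.*

*Proof.* We begin with the upper bounds. Let $s$ attain the minimum in $E_{\rm pc}(\Delta)$, and consider testing $\vartheta=0$ against $\vartheta=s$. The maximizing $\alpha$ in $\Gamma(s)$ lies in $(0,1)$. The derivative vanishes there, which by (4) gives $E_0(\alpha)=E_1(\alpha)=\Gamma(s)$. Comparing an estimator with $s/2$ yields a test that errs only if $|\hat\vartheta-\vartheta|\ge\Delta$. Thus (6) gives $E(\Delta,N_0)\le E_{\rm pc}(\Delta)$.

Suppose that $\max\lambda>2W$. Since $\lambda$ is periodic and not constant, it has a maximizer $x$ that is the right endpoint of an interval on which $\lambda<\max\lambda$. The minimizing shift $s$ tends to zero with $\Delta$. For small $\Delta$, we therefore have

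$$\lambda(x)>\lambda(x-s)>2W .$$

Theorem 1(b) applies to the test above and gives $E(\Delta,N_0)\le E_{\rm pc}(\Delta)-c$, with $c>0$ independent of $N_0$. This proves (b).

For the lower bound in (a), we use the standard construction of an estimator from pairwise tests (cf. [17]). Fix $0<\Delta'<\Delta$ and $\epsilon>0$. On a common partition, choose step functions $\ell_\vartheta$ with values in $\epsilon\mathbb Z$ and with $|\ell_\vartheta-\ln\lambda_\vartheta|\le\epsilon$. Only finitely many distinct functions occur. Call $\vartheta$ a *survivor* if

$$\hat S(\ell_\vartheta)>\hat S(\ell_{\vartheta'})\qquad\text{whenever }|\vartheta'-\vartheta|\ge2\Delta' .$$

Any two survivors are less than $2\Delta'$ apart. Let $\hat\vartheta$ be the midpoint between their infimum and supremum, or zero if there are none. If the true $\vartheta$ survives, then $|\hat\vartheta-\vartheta|\le\Delta'<\Delta$.

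If it does not survive, then $\hat S(\ell_{\vartheta'}-\ell_\vartheta)\ge0$ for some $\vartheta'$ at distance at least $2\Delta'$. Apply Lemma 3 with $z=0$ to the step function $\alpha(\ell_{\vartheta'}-\ell_\vartheta)$, where $\alpha$ is optimal for this pair. The probability of this event is at most

$$pe^{-AT}+\exp\{-T[\Gamma(|\vartheta'-\vartheta|)-O(\epsilon)]\},$$

uniformly in $\vartheta$ and $\vartheta'$. Take $A$ large, and apply the union bound to the finitely many step functions. For all sufficiently small $N_0$, this gives

$$E(\Delta,N_0)\ge E_{\rm pc}(\Delta')-O(\epsilon).$$

Letting $\epsilon\to0$ and $\Delta'\uparrow\Delta$ proves (a). $\square$

## References

[1] N. Merhav, "Optimal correlators for detection and estimation in optical receivers," arXiv:2004.02458, 2020.

[2] I. Bar-David, "Communication under the Poisson regime," *IEEE Trans. Inform. Theory*, vol. 15, 1969.

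[3] G. J. Foschini, R. D. Gitlin and J. Salz, "Optimum direct detection for digital fiber-optic communication systems," *Bell Syst. Tech. J.*, vol. 54, 1975.

[4] T. T. Kadota, "Approximately optimum detection of deterministic signals in Gaussian and compound Poisson noise," *IEEE Trans. Inform. Theory*, vol. 34, 1988.

[5] A. O. Hero, "Timing estimation for a filtered Poisson process in Gaussian noise," *IEEE Trans. Inform. Theory*, vol. 37, 1991.

[6] N. Merhav, "Optimal correlators and waveforms for mismatched detection," arXiv:2202.02760, 2022.

[7] Y. Marciano and N. Merhav, "Optimal signals and detectors based on correlation and energy," arXiv:2405.02931, 2024.

[8] D. Zou, C. Gong and Z. Xu, "Characterization on practical photon counting receiver in optical scattering communication," arXiv:1702.06633, 2017.

[9] Z. Jiang, C. Gong and Z. Xu, "Statistical non-linear model, achievable rates and signal detection for photon-level photomultiplier receiver," arXiv:1803.11475, 2018.

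[10] M. Vetterli, P. Marziliano and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[11] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[12] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," *Proc. STOC*, 2015; arXiv:1408.1681.

[13] P. Sarangi, R. Hattori, T. Komiyama and P. Pal, "Super-resolution with binary priors: theory and algorithms," arXiv:2301.01724, 2023.

[14] Y. Wu and S. Verdú, "Rényi information dimension: fundamental limits of almost lossless analog compression," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[15] A. Beurling, *The Collected Works of Arne Beurling, Vol. 2: Harmonic Analysis*, Birkhäuser, 1989.

[16] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, 1934.

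[17] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, vol. 65, 1983.
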